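\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\nonad}{\mathsf{nonad}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Stochastic Probing:\\
Adaptivity Gaps Are PSPACE Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

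\begin{abstract}
In stochastic probing, elements are active independently with known
probabilities. We probe a sequence of them, subject to a prefix-closed
constraint, and get value from the active ones. The usual approach is to
settle for a non-adaptive strategy and lose a factor called the
\emph{adaptivity gap}. Must we lose this much to escape the complexity of
adaptive decision trees?

We show that we must. For every class of objectives closed under direct sums,
approximating the optimal adaptive value is PSPACE-hard at every ratio below
the adaptivity gap of the class, and is in the polynomial hierarchy at every
ratio above it. The threshold is $2$ for monotone submodular functions, and
$\log^2 n$ up to $\log\log n$ factors for XOS functions. Unless PSPACE${}={}$MA,
strategies given by polynomial-size circuits have no better worst-case ratio
than non-adaptive ones.

We also find where this hardness stops. For monotone submodular functions,
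downward-closed constraints and probabilities at least $1/\mathrm{polylog}\,n$, a
$(1-\eps)$-optimal adaptive strategy can be computed in polynomial time with
polylogarithmically many alternations. The same method needs $O(\log n)$
alternations for unweighted online Bayesian matching, and $O(1)$ for
bounded-occurrence stochastic MAX-SAT. So the published PSPACE-hardness claims
for approximating these two problems can hold only if PSPACE collapses.
\end{abstract}

\section{Introduction}

Suppose we want to collect a valuable set of elements, but some of them will
turn out to be unavailable. Element $e$ is \emph{active} with a known
probability $p_e$, independently of the rest, and we have to \emph{probe} it to
learn its status. A constraint says which sequences of probes are allowed. At
the end we keep the best subset of the active elements we found, as measured by
a set function $f$. For example, the elements may be donor--patient pairs, a
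probe may be a compatibility test, and $f$ may be the weight of the best
matching.

An \emph{adaptive} strategy chooses each probe after seeing the earlier
outcomes, while a \emph{non-adaptive} one is a fixed sequence. Gupta, Nagarajan
and Singla~\cite{GNS17} attack the general problem in two steps. They bound the
\emph{adaptivity gap}, which is the worst ratio between the values of the best
strategies of the two kinds, and then optimize over non-adaptive strategies.
They accept the loss because the optimal decision tree may be too large to store
and too hard to find. The gaps are now well understood. The gap is $2$ for
monotone submodular functions~\cite{BSZ19}, and $\log^2 n$ up to $\log\log n$
factors for XOS functions on $n$ elements~\cite{LLZ25,RS26}.

The reason for accepting the loss has had less scrutiny. An adaptive strategy
can be a short program instead of a tree, and it need not be optimal to beat
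every fixed sequence. So the question we study is: \emph{how much of the benefit
of adaptivity can we get without paying its full computational price?}

NP-hardness cannot answer this question, since the problem is NP-hard even when
there is no randomness. The difference between the two kinds of strategies
appears higher up. A non-adaptive strategy is a short object, and a nearly
optimal one can be found within the polynomial hierarchy (PH). An adaptive
strategy plays a game against nature, and such games capture
PSPACE~\cite{Pap85}. We want to know at which approximation ratio the problem
passes from one regime to the other.

\subsection{Our Results}

We work in the model of~\cite{GNS17}, where the constraint is any
\emph{prefix-closed} family of sequences. The objective and the constraint are
given by circuits. We write $\adap$ and $\nonad$ for the optimal adaptive and
non-adaptive values. A \emph{$\gamma$-approximation} is a number between
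$\adap/\gamma$ and $\adap$.

\paragraph{The Threshold.}
Our main result turns every adaptivity gap into a PSPACE-hardness result with
the same ratio. The closure properties in its statement are defined in
\S\ref{sec:prelims}.

\begin{theorem}[Threshold]\label{thm:main}
Let $\cC$ be a class of objectives closed under direct sums, and let $\Gamma$ be
its adaptivity gap over prefix-closed constraints.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $1<1+\eps<\gamma<\Gamma$, it is PSPACE-hard to distinguish instances
with $\adap\ge\gamma\cdot\nonad$ from those with $\adap\le(1+\eps)\cdot\nonad$,
even given an optimal non-adaptive strategy and its value. Hence
$\gamma$-approximation is PSPACE-hard for every $1\le\gamma<\Gamma$.
\item For every $\gamma>\Gamma$, a $\gamma$-approximation is computable in PH.
\item If the functions in $\cC$ are monotone and $\cC$ is closed under parallel
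copies, then $\gamma$-approximation for $1\le\gamma<\Gamma$ is PSPACE-hard even
for downward-closed constraints.
\end{enumerate}
\end{theorem}

Part (ii) is easy, and the content is in (i) and (iii). We do not need to know
$\Gamma$, so the theorem applies as it stands to non-monotone submodular
functions, matchings, and intersections of $k$ matroids. The gap of $2$
in~\cite{BSZ19} is attained by weighted rank functions of partition matroids,
which gives the following.

\begin{corollary}[Monotone Submodular]\label{cor:sub}
For monotone submodular objectives, $(2+\eps)$-approximation is in PH and
$(2-\eps)$-approximation is PSPACE-hard. The hardness holds for the weighted
rank function of a partition matroid and a downward-closed constraint.
\end{corollary}

Hardness for PSPACE also limits which strategies \emph{exist}, however long we
are willing to search for them.

\begin{corollary}[Succinct Strategies]\label{cor:succ}
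Let $\cC$ and $\Gamma$ be as above, and let $1\le\gamma<\Gamma$. If every
instance has a strategy of value at least $\adap/\gamma$ that is computed by a
circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{corollary}

The reduction also handles gaps that grow with $n$.

\begin{theorem}[XOS Functions]\label{thm:xos}
For monotone XOS objectives, an $O(\log^2 n)$-approximation is computable in PH.
For some $c>0$, computing a $c(\log n/\log\log n)^2$-approximation is
PSPACE-hard, even for downward-closed constraints and objectives whose demand
queries can be answered in polynomial time.
\end{theorem}

\paragraph{Below the Threshold.}
Our hard submodular instances use one of two resources. Those in
Theorem~\ref{thm:main}(i) have constant probabilities, but force the order of
the probes. Those in (iii) allow any order, but have polynomially small
probabilities. When neither resource is available, the threshold disappears.
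We measure complexity by the number of alternations of a polynomial-time
alternating machine. Constantly many alternations give PH, and polynomially
many give PSPACE.

\begin{theorem}[Approximation Scheme]\label{thm:scheme}
Let $f$ be monotone submodular, let the constraint be downward-closed, and let
$p_e\ge p>0$ for all $e$. For $0<\eps\le\frac12$, a strategy of value at least
$(1-\eps)\adap$, and a $\frac1{1-\eps}$-approximation, can be computed with
$a=\big(\frac{\log n}{\eps p}\big)^{O(1/\eps)}$ alternations, in time polynomial
in $a$ and the input size.
\end{theorem}

This is not a polynomial-time algorithm, as the problem is NP-hard to
approximate already for $p=1$~\cite{Fei98}. It shows that for
$p\ge1/\mathrm{polylog}\,n$ no fixed ratio above $1$ is PSPACE-hard, unless
polylogarithmically many alternations suffice for all of PSPACE. The method
extends beyond probing.

\begin{theorem}[Stochastic SAT and Matching]\label{thm:apps}
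For fixed $\eps>0$, a $(1-\eps)$-optimal policy, and a
$\frac1{1-\eps}$-approximation of the optimal value, can be computed in
polynomial time with
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $O(k/\eps^2)$ alternations for stochastic MAX-3SAT, if each random
variable occurs in at most $k$ clauses;
\item $O(\eps^{-2}\log(n/\eps))$ alternations for unweighted online Bayesian
bipartite matching on $n$ vertices.
\end{enumerate}
\end{theorem}

This conflicts with two statements in the literature. Papadimitriou et
al.~\cite[Lemma~2.3]{PPSW21} state that problem (i), for some constant $k$, is
PSPACE-hard to approximate within some constant. That would now imply
$\mathrm{PSPACE}=\mathrm{PH}$. Braverman et al.~\cite{BDPSW25} state the same
for problem (ii), which would imply that $O(\log n)$ alternations suffice for
PSPACE. There is no conflict with the theorem of Condon et al.~\cite{CFLS97},
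which does not bound occurrences, or with the statement in~\cite{PPSW21} that
\emph{weighted} matching is hard.

\subsection{Our Techniques}

A natural plan for hardness is to make the strategy act as the prover in an
interactive proof, with the statuses of the elements as the verifier's coins.
The trouble is that a probing constraint never sees the statuses. It sees only
what the strategy chooses to probe, so the strategy can report any coins it
likes. Rigging one challenge defeats the usual protocol for PSPACE, and under a
subadditive objective this costs almost nothing.

We use the gap instance itself to charge for lies. In each round the strategy
plays many copies of it, and the paths it takes \emph{are} the next challenge. A
prover with a false claim must steer the challenge into a short list that was
fixed before the round. Choosing from a short list of fixed sequences is
essentially non-adaptive, so it loses the whole adaptivity gap in that round.
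To make it lose in nearly every round, we use a protocol that never forgets a
claim. It catches the prover once a small number of challenges are not rigged,
wherever they occur. For downward-closed constraints, we split each element
into many unlikely copies, and let the choice of copies encode the history. The
strategy then commits to the history before it learns anything.

The upper bounds start from the opposite observation: if lies are cheap, we may
allow them. We let the player tilt the probabilities of nature at a price in
relative entropy. The game then becomes an optimization over a single
distribution on transcripts, which we solve by a Blahut--Arimoto iteration.
Each step is an approximate counting problem. The number of steps depends on
the number of decision bits \emph{per unit of value}, and not on the length of
the game. A coupling turns the tilted solution into a real strategy.

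For submodular functions the marginal values have many scales, and no single
price suits them all. We reorder the optimal strategy so that it handles the
large scales first. The reordered strategy uses information that it does not
yet have. But this information has small entropy, so we can pay for it as a
tilt.

\subsection{Related Work}

Stochastic probing was formulated in~\cite{GN13}. For matroid constraints and
monotone submodular functions the gap is $\frac e{e-1}$~\cite{AN16}. For general
constraints, constant gaps for submodular functions and a logarithmic gap for
XOS functions of polynomial width are due to~\cite{GNS17}. The sharper bounds
quoted above are from~\cite{BSZ19,LLZ25,RS26}.

Dean et al.~\cite{DGV08} proved PSPACE-hardness for some exact questions about
stochastic knapsack. Golovin and Krause~\cite{GK11} proved strong
inapproximability for adaptive optimization without adaptive submodularity. The
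closest work on hardness is that of Condon et al.~\cite{CFLS97}, who made games
against nature robust to local checking and obtained PSPACE-hardness of
approximation for stochastic MAX-SAT. Our protocol is built from the usual
arithmetization and low-degree curves~\cite{LFKN92,Sha92,She92}. In form,
Theorem~\ref{thm:main} resembles Raghavendra's conversion of integrality gaps
into Unique Games hardness~\cite{Rag08}, although it needs no conjecture.

The iteration in \S\ref{sec:tilt} and its telescoping analysis go back to
Arimoto and Blahut~\cite{Ari72,Bla72}. Causal versions appear in reinforcement
learning~\cite{DH97} and for channels with feedback~\cite{NP13}. The coupling
argument is Marton's~\cite{Mar86}. Nested simulation whose depth does not depend
on the horizon was used for optimal stopping by Chen and Goldberg~\cite{CG18}.
We combine these tools with approximate counting~\cite{Sto85} to bound
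alternations.

\section{Preliminaries and Notation}\label{sec:prelims}

An instance $G=(X,\mathbf p,f,\F)$ has a ground set $X$ of size $n$, rational
probabilities $p_e$, an objective $f:2^X\to\mathbb Q_{\ge0}$ with
$f(\emptyset)=0$, and a non-empty prefix-closed family $\F$ of sequences of
distinct elements. The constraint is \emph{downward-closed} if feasibility
depends only on the set probed and is preserved under taking subsets. A strategy
that finds the active set $A$ gets $\fmax(A):=\max_{B\subseteq A}f(B)$. The
adaptivity gap of a class of objectives is the supremum of
$\adap(G)/\nonad(G)$ over its instances with $\nonad(G)>0$.

A function is \emph{submodular} if the marginal
$f_A(e):=f(A\cup\{e\})-f(A)$, for $e\notin A$, is non-increasing in $A$. It is
\emph{monotone XOS} if it is a maximum of non-negative linear functions. A
\emph{demand query} asks for a set that maximizes value minus price, under given
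non-negative prices for the elements.

The \emph{direct sum} of functions $f_i$ on disjoint sets $X_i$ is
$S\mapsto\sum_if_i(S\cap X_i)$. A class is \emph{closed under direct sums} if it
contains all direct sums of copies of its members and of zero functions. We call
the elements of a zero summand \emph{null}. A class is \emph{closed under
parallel copies} if, along with $f$, it contains $S\mapsto f(\phi(S))$ for every
surjection $\phi:X'\to X$.

\paragraph{Alternations.}
A function is computed with $a$ alternations if its bits are. A randomized
strategy is computed with $a$ alternations if the probabilities of its next
random choice are, given its earlier choices and observations. We use two
standard facts. First, let $w$ be a non-negative function whose inputs and
outputs have $s$ bits. Then $\sum_xw(x)$ can be approximated within a factor
$e^{\pm\eta}$, deterministically in time $\mathrm{poly}(s,1/\eta)$, with a
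$\Sigma_2^p$ oracle relative to $w$~\cite{Sto85}.

Second, say that functions $g_1,\dots,g_K$ form $K$ \emph{levels} if their
inputs and outputs have at most $s$ bits and, uniformly in $i$, each $g_i$ is
computable in time $\mathrm{poly}(s)$ with a $\Sigma_2^p$ oracle relative to the
earlier ones. Then $g_K$ is computable in time $\mathrm{poly}(s,K)$ with $O(K)$
alternations. Indeed, after the $O(1)$ quantifiers of one level, the machine
guesses the answers to all calls to lower levels, and universally picks one bit
of them to verify. So the running times and alternations of the levels add up.

\paragraph{Couplings.}
Let $P$ and $Q$ be distributions on a finite set. Given $r\sim P$, the
\emph{maximal coupling} produces $r'\sim Q$ with
$\Pr[r'=\theta\ne r]=(Q(\theta)-P(\theta))_+$ for all $\theta$. For every
$\lambda>0$, every $c\ge0$ and every function $m$ with values in $[0,1]$,
\begin{align}
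c\cdot\Pr[r'\ne r]&\le\KL(Q\|P)/\lambda+\lambda c^2/8,\label{eq:pinsker}\\
\E[m(r')\mathbf 1(r'\ne r)]&\le\KL(Q\|P)/\lambda+\tfrac\lambda2\,\E[m(r')].
\label{eq:marton}
\end{align}
Both follow from the AM--GM inequality. For \eqref{eq:pinsker} use Pinsker's
inequality $\KL(Q\|P)\ge2\Pr[r'\ne r]^2$. For \eqref{eq:marton} use
$\KL(Q\|P)=\sum(Q\ln\frac QP-Q+P)\ge\sum(Q-P)_+^2/(2Q)$, which holds term by
term because $-\ln(1-z)-z\ge z^2/2$ for $0\le z<1$. Entropies are in nats.

\section{From Adaptivity Gaps to Hardness}\label{sec:hard}

We now prove Theorem~\ref{thm:main}. We reduce from deciding whether a
quantified Boolean formula $\Phi$ is true, using its standard arithmetization.

\begin{fact}[\cite{Sha92,She92}]\label{fact:arith}
There are $T,\Delta,\nu\le\mathrm{poly}(|\Phi|)$ such that over any finite field
$\FF$ there are polynomials $P_0,\dots,P_T:\FF^\nu\to\FF$ of total degree at
most $\Delta$ with the following properties. The polynomial $P_0$ can be
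evaluated in polynomial time. For $j\ge1$, the value $P_j(z)$ can be computed in
polynomial time from $z$ and the values of $P_{j-1}$ at two points, obtained by
setting one known coordinate of $z$ to $0$ and to $1$. Finally, $P_T(0)=1$ if
and only if $\Phi$ is true.
\end{fact}

\subsection{A Protocol That Tolerates Rigged Coins}

A \emph{transcript} is a sequence $(a_1,r_1,\dots,a_t,r_t)$ of messages $a_i$
and challenges $r_i\in\{0,1\}^b$. In the next lemma it is important that $T$
does not depend on $N$, and that $D$ does not depend on $b$.

\begin{lemma}\label{lem:protocol}
Given $\Phi$ and integers $N,b$, let $D:=2N\Delta$. There is a family of
\emph{valid} transcripts of at most $N$ rounds, closed under deleting the last
round, with the following properties. Messages are bit strings of a fixed length
$\mathrm{poly}(|\Phi|,N,b)$, and validity is decidable in polynomial time.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
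\item If $\Phi$ is true, each message can be chosen, from the earlier rounds
alone, so that the transcript stays valid whatever the challenges are.
\item If $\Phi$ is false, there are sets $\Bad_t$ of at most $D$ challenges,
each determined by $(a_1,r_1,\dots,r_{t-1},a_t)$, such that every valid
transcript has fewer than $T$ rounds with $r_t\notin\Bad_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed $\{0,1\}^b$ in a field $\FF$ of characteristic two with at least $2N$
elements. For $j=0,\dots,T$ the verifier keeps a list $C_j$ of claims of the
form ``$P_j(z)=y$''. Initially $C_T$ holds the claim $P_T(0)=1$ and the other
lists are empty. Claims are never removed.

In round $t$ the following happens in parallel for all $j\ge1$ whose list is
non-empty at the start of the round. The list $C_j$ has at most $N$ claims, and
these depend on the values of $P_{j-1}$ at no more than $2N$ points. Let
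$\psi_j:\FF\to\FF^\nu$ be the interpolating curve, of degree less than $2N$,
that visits these points at fixed parameters. The message $a_t$ contains a
univariate polynomial $g_j$ of degree at most $D$, which is supposed to be
$P_{j-1}\circ\psi_j$. The verifier checks each claim in $C_j$ against the values
of $g_j$ at those parameters. After the challenge $r_t$, it adds the claim
$P_{j-1}(\psi_j(r_t))=g_j(r_t)$ to $C_{j-1}$. A claim added to $C_0$ is checked
at once by evaluating $P_0$. The transcript is valid if all checks pass.

If $\Phi$ is true, sending the correct polynomials keeps all claims true. This
proves (i).

Suppose $\Phi$ is false and the first $t-1$ rounds are valid. Let $j$ be the
least index such that $C_j$ contains a false claim. Then $1\le j\le T$. If
$g_j=P_{j-1}\circ\psi_j$ as polynomials, the check of that claim fails, and we
put $\Bad_t=\emptyset$. Otherwise let $\Bad_t$ be the set of at most $D$
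challenges on which the two polynomials agree. So a valid round with
$r_t\notin\Bad_t$ adds a false claim to $C_{j-1}$ and decreases $j$. Since $j$
never increases, and stays positive in a valid transcript, this happens at most
$T-1$ times.
\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{lem:lift}
Let $G$ be an instance with $\adap(G)\ge A$, $\nonad(G)\le B$ and $f\le F$, and
let $\sigma_0\in\F$. Given $\Phi$ and $\eps>0$, we can construct in time
$\mathrm{poly}(|G|,|\Phi|,F/(\eps B))$ an integer $M$ and an instance $G'$, whose
objective is the direct sum of $M$ copies of $f$ and a zero function, such that
\[
\Phi\text{ true}\ \Longrightarrow\ \adap(G')\ge MA,\qquad
\Phi\text{ false}\ \Longrightarrow\ \adap(G')\le(1+\eps)MB .
\]
Moreover $\nonad(G')\le MB$, and we obtain a feasible sequence that probes
$\sigma_0$ in every copy.
\end{lemma}

\begin{proof}
Choose, in this order,
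\[
N:=\Big\lceil\frac{2TF}{\eps B}\Big\rceil,\qquad D:=2N\Delta,\qquad
m:=\Big\lceil\frac{2F^2\lceil\log_2 D\rceil}{(\eps B)^2}\Big\rceil,\qquad M:=Nm.
\]
Fix an injective encoding of $m$-tuples of sequences in $\F$ by strings of
$b=\mathrm{poly}(m,n)$ bits, and apply Lemma~\ref{lem:protocol}.

The instance $G'$ has a copy $X_{t,i}$ of $X$, with the same probabilities, for
each $t\le N$ and $i\le m$. For each bit of each message it has two null
elements, one for each value of the bit. It has one more null element $\star$.
Null elements are always active.

\emph{Round $t$} consists of the following probes. First, we spell out a message
$a_t$ by probing one null element for each of its bits, in order. Then, for
$i=1,\dots,m$ in turn, we probe a possibly empty sequence $\sigma_{t,i}\in\F$ in
$X_{t,i}$. The challenge $r_t$ is defined to be the encoding of
$(\sigma_{t,1},\dots,\sigma_{t,m})$. A sequence is feasible if, for some
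$t\le N$, it consists of $t-1$ rounds that form a valid transcript, followed by
a prefix of round $t$. We also allow the sequence that probes $\star$ and then
$\sigma_0$ in every copy, and its prefixes. This family is prefix-closed, and
membership is decidable in polynomial time. A feasible sequence is feasible
within each copy, so $\nonad(G')\le MB$.

If $\Phi$ is true, send the messages from Lemma~\ref{lem:protocol}(i) and run an
optimal strategy for $G$ in each copy. All $N$ rounds are allowed, and the value
is at least $MA$.

Now let $\Phi$ be false, and fix a deterministic strategy. If it starts with
$\star$, its value is at most $MB$. Otherwise, for a tuple
$r=(\sigma_1,\dots,\sigma_m)\in\F^m$, let $\val_t(r)$ be the sum over $i$ of
$\fmax$ applied to the active elements of $\sigma_i$ in $X_{t,i}$. For fixed $r$,
this is a sum of $m$ independent variables in $[0,F]$, each of mean at most $B$.

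Regard $\Bad_t$ as a subset of $\F^m$, and let it be empty if the strategy never
completes $a_t$. This set is determined before any copy $X_{t,i}$ is touched, so
it is independent of the statuses in these copies. By Hoeffding's lemma and the
usual bound on the maximum of $D$ subgaussian variables,
\[
\E\Big[\max_{r\in\Bad_t}\val_t(r)\Big]\ \le\ mB+F\sqrt{\tfrac12m\ln D}\ \le\
(1+\tfrac\eps2)\,mB ,
\]
where an empty maximum is zero. The rounds before the last one begun form a
valid transcript. So at most $T$ of the rounds played have $r_t\notin\Bad_t$,
and each of these is worth at most $mF$. The value of the strategy is therefore
at most $N(1+\frac\eps2)mB+TmF\le(1+\eps)MB$.
\end{proof}

\subsection{Downward-Closed Constraints}

The constraint above forces the order of the probes. We now show that for
monotone objectives, small probabilities can do this job instead.

\begin{lemma}\label{lem:down}
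Let $G$ have a monotone objective $f\le F$, and let $0<\eta<1$. In time
$\mathrm{poly}(|G|,1/\eta)$ we can construct an instance $G'$ with a
downward-closed constraint, whose objective is obtained from $f$ by parallel
copies, such that $|\adap(G')-\adap(G)|\le\eta F$.
\end{lemma}

\begin{proof}
Let $X=\{1,\dots,n\}$, and take a prime $q>n$ of polynomial size with
$q\ge n^2\ln(2n/\eta)/\eta$. Encode a sequence $\sigma=(e_1,\dots,e_k)$ by the
polynomial $g_\sigma(u)=\sum_ie_iu^{i-1}$ over $\FF_q$. It has degree less than
$n$ and determines $\sigma$. For $e$ in $\sigma$, let $\sigma|e$ be the prefix
that ends with $e$.

Replace each $e$ by a \emph{group} of parallel copies $(e,u,y)$, where
$u,y\in\FF_q$. Their probability $p'_e$ is the largest multiple of
$\eta/(2nq)$ in $[0,1]$ such that
$1-(1-p'_e)^q\le\min\{p_e,1-\frac\eta{2n}\}$. Then
\begin{equation}\label{eq:split}
p_e-\eta/n\ \le\ 1-(1-p_e')^q\ \le\ p_e
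\qquad\text{and}\qquad p'_e\le\ln(2n/\eta)/q\le\eta/n^2 .
\end{equation}
Call $e$ \emph{heavy} in a set $S$ if $S$ contains at least $n$ elements of its
group. The set $S$ is feasible if some $\sigma\in\F$ contains all heavy
elements, and $y=g_{\sigma|e}(u)$ whenever $e$ is heavy and $(e,u,y)\in S$. This
constraint is downward-closed. To test it, recover $\sigma|e$ from each heavy
group by interpolation, and check that these sequences are prefixes of the
longest one, and that the longest one is in $\F$.

Given a strategy for $G$, we replace a probe of $e$, made as the last step of
the sequence $\sigma$, by probes of all $q$ elements $(e,u,g_\sigma(u))$. We
treat $e$ as active if one of them is. By \eqref{eq:split}, this loses at most
$\eta F$.

Conversely, take a strategy for $G'$. Answer ``inactive'' to the first $n-1$
probes in each group. By \eqref{eq:split} this changes the run with probability
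at most $\eta$, so it loses at most $\eta F$. We simulate this modified run in
$G$. When $e$ becomes heavy, its group determines a sequence $\sigma|e$. By
feasibility, all sequences determined so far are prefixes of one member of $\F$.
So we can extend our real probing sequence, if necessary, to include $\sigma|e$.

We now know the status of $e$, and none of our earlier answers depended on it.
By \eqref{eq:split}, we can use this status and fresh randomness to generate $q$
independent coins of bias $p'_e$, indexed by $u$, that are all tails whenever
$e$ is inactive. We answer the current and all later probes in the group with
these coins; these probes have distinct values of $u$. The answers have the
right distribution, and a group contains an active copy only if we have found
$e$ to be active. By monotonicity, we get at least the value of the modified
run.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

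For (i), fix an instance $G$ in the class with $\adap(G)>\gamma\cdot\nonad(G)$.
By continuity we may take its probabilities to be positive rationals. Apply
Lemma~\ref{lem:lift} with $A=\adap(G)$, $B=\nonad(G)$ and an optimal sequence
$\sigma_0$. Since $G$ is fixed, the reduction takes polynomial time. The
sequence it provides has value $MB$, so that sequence is optimal and
$\nonad(G')=MB$. This proves the first statement. The second follows by taking
$\gamma$ larger and $\eps$ small. For (iii), apply Lemma~\ref{lem:down} to $G'$.
This changes the adaptive value by at most $\eta MF$, and we may take $\eta$ to
be an arbitrarily small constant.

For (ii), note that $\fmax$ is computable with an NP oracle. The value of a
sequence is a sum of non-negative terms, one for each active set, so one more
level approximates it within any fixed ratio above $1$. A last level maximizes
the estimate over $\F$. Since $\nonad\le\adap\le\Gamma\cdot\nonad$, this gives a
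$\gamma$-approximation for any $\gamma>\Gamma$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:succ}]
Use the instances from part (i) with parameters $\gamma'$ and $\eps$ such that
$(1+2\eps)\gamma<\gamma'<\Gamma$. Merlin sends a circuit for a strategy. Arthur
runs it on sampled statuses, stops it if it attempts an infeasible probe, and
evaluates $\fmax$ copy by copy. If $\Phi$ is true, some circuit has value at
least $(1+2\eps)MB$. If $\Phi$ is false, all have value at most $(1+\eps)MB$.
The samples lie in $[0,MF]$, so constantly many of them distinguish the two
cases.
\end{proof}

\section{Monotone XOS Functions}

In this section we prove Theorem~\ref{thm:xos}. Li, Liu and Zhang~\cite{LLZ25}
show that the adaptivity gap of monotone XOS functions under prefix-closed
constraints is $O(\log^2n)$. So the upper bound follows as in
Theorem~\ref{thm:main}(ii). A gap of $\Omega((\log n/\log\log n)^2)$ is due to
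Rubinstein and Singla~\cite{RS26}. We need such a gap on an efficiently
computable instance, so we give a construction in full. It stacks copies of the
tree example of~\cite{GNS17} at decreasing scales.

Fix $k\ge2$ and a prime $q\in[k^6,2k^6]$. Let $G_0$ be the empty instance. For
$1\le j\le k$, the elements of $G_j$ are the edges of a complete $k^2$-ary tree
of depth $k$, each active with probability $1/k^2$, together with $q^2$ disjoint
copies of $G_{j-1}$ indexed by $(u,y)\in\FF_q^2$. The address of a leaf $l$
lists the coefficients of a polynomial $g_l$ over $\FF_q$ of degree less than
$k$. Let $P_l$ be the path from the root to $l$, and let $S_{u,y}$ be the part
of a set $S$ in copy $(u,y)$. Define
\[
f_j(S):=\max_l\Big(|S\cap P_l|+\frac1q\sum_{u\in\FF_q}f_{j-1}(S_{u,g_l(u)})\Big).
\]
A set $S$ is feasible if, for some leaf $l$, every tree edge in $S$ has its
upper end on $P_l$, and $S$ meets only the copies $(u,g_l(u))$, each in a
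feasible set.

The function $f_j$ is monotone XOS and is at most $jk\le k^2$. The instance
$G_k$ has $k^{\Theta(k)}$ elements. Values, feasibility and demand queries are
all computable in time $k^{O(k)}$, by solving each copy recursively and then
trying every leaf.

\begin{claim}
$\adap(G_k)\ge(1-1/e)k^2$ and $\nonad(G_k)\le4$.
\end{claim}

\begin{proof}
An adaptive strategy walks down the tree. At each vertex it probes all edges to
children, and follows an active one if there is any. On reaching a leaf $l$, it
recurses in the copies $(u,g_l(u))$. Hence
$\adap(G_j)\ge(1-1/e)k+\adap(G_{j-1})$.

Now fix a feasible set with leaf $l$, and let $R$ be its active part. The
average $Y:=\frac1q\sum_uf_{j-1}(R_{u,g_l(u)})$ has mean at most
$\nonad(G_{j-1})$ and variance at most $k^4/q\le1/k^2$. For any other leaf $l'$,
the path $P_{l'}$ has at most one probed edge outside $P_l$. Also $g_{l'}$
agrees with $g_l$ at fewer than $k$ points, so the copies contribute at most
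$k^3/q\le1$ to the term of $l'$. Thus $f_j(R)\le|R\cap P_l|+\max\{Y,2\}$, and
\[
\nonad(G_j)\le\tfrac1k+\max\{\nonad(G_{j-1}),2\}+\tfrac1k .
\]
By induction, $\nonad(G_j)\le2+2j/k$.
\end{proof}

Given $\Phi$, take the least $k\ge2$ with $k^k\ge|\Phi|$. Apply
Lemma~\ref{lem:lift} to $G_k$ with $B=4$, $F=k^2$ and $\eps=1$, and then
Lemma~\ref{lem:down} with $\eta=1/k^2$. The adaptive value is at least
$((1-1/e)k^2-1)M$ if $\Phi$ is true, and at most $9M$ if it is false. The
instance has polynomial size and $n=k^{\Theta(k)}$ elements, so
$k=\Theta(\log n/\log\log n)$. Direct sums and parallel copies preserve the XOS
property. They also preserve efficient demand queries: keep the cheapest copy in
each group, and treat the summands separately. This proves
Theorem~\ref{thm:xos}.

\section{Games with Tilted Probabilities}\label{sec:tilt}

We now turn to upper bounds. A \emph{game} is a rooted tree of depth at most
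$H$, with a rational payoff $g(x)$ at each leaf $x$. Each internal node $h$ is a
\emph{chance} node, with a distribution $P(\cdot|h)$ on its children, or a
\emph{decision} node, with a reference distribution $\pi_0(\cdot|h)$. These
probabilities are positive rationals. We assume that $H$ is polynomial, and that
the children of a node and their probabilities can be listed in polynomial time.
We write $P(x)$ and $\pi_0(x)$ for the products of the probabilities of each
kind along the path to $x$. We call $\ell(x):=-\ln\pi_0(x)$ the \emph{length} of
$x$.

Any distribution $Q$ on the leaves defines conditional distributions
$Q(\cdot|h)$ at the nodes that it reaches. Let $Q(h)$ be the probability of
reaching $h$. The \emph{tilt} of $Q$ is
\[
\kappa(Q):=\sum_{\text{chance nodes }h}Q(h)\cdot\KL\big(Q(\cdot|h)\,\|\,P(\cdot|h)\big).
\]
The distributions of tilt zero are exactly those produced by strategies. The
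next lemma optimizes payoff minus tilt, and makes no smoothness assumption about
$g$.

\begin{lemma}\label{lem:core}
Given rationals $\lambda,\delta>0$ and an integer $K\ge1$, we can compute a number
$v$ and the conditional probabilities of a distribution $Q$ such that
\begin{align}
v&\le\E_Q[g]-\kappa(Q)/\lambda,\label{eq:ach}\\
v&\ge\E_{Q^*}[g]-\frac{\kappa(Q^*)}\lambda-\frac{\E_{Q^*}[\ell]}{\lambda K}-\delta
\qquad\text{for every distribution }Q^*,\label{eq:comp}
\end{align}
and $|v|\le\|g\|_\infty+\delta$. This takes $O(K)$ levels above $g$. The time per
level and the output length are polynomial in the size of the description of the
game and in $K,\lambda,1/\lambda,1/\delta,\|g\|_\infty$.
\end{lemma}

\begin{proof}
For $i=0,\dots,K-1$, given distributions $\pi_i(\cdot|h)$ at the decision nodes,
let
\[
Z_i:=\sum_x\pi_i(x)P(x)e^{\lambda g(x)},\qquad
\mu_i(x):=\pi_i(x)P(x)e^{\lambda g(x)}/Z_i .
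\]
Let $\eta:=\lambda\delta/(4H)$. At any node $h$, approximate the total weight
below each child and normalize. This gives a rational distribution
$Q_i(\cdot|h)$ within a factor $e^{\pm\eta}$ of $\mu_i(\cdot|h)$. Approximate
counting is deterministic, so these answers define a single distribution $Q_i$
on the leaves. Put $\pi_{i+1}(\cdot|h):=Q_i(\cdot|h)$ at the decision nodes.
Also compute $z_i$ with $|z_i-\ln Z_i|\le\lambda\delta/4$. For the index $i$
with the largest $z_i$, output $Q:=Q_i$ and $v:=z_i/\lambda-\delta/2$. Since
$|\ln Z_i|\le\lambda\|g\|_\infty$, the bound on $|v|$ holds.

Each iteration takes $O(1)$ levels. An iteration decreases a decision
probability by a factor of at most $e^{2\lambda\|g\|_\infty+\eta}$, so the
logarithms of all weights are polynomially bounded. Hence we can round the
weights to one fixed polynomial number of bits with negligible relative error,
and bit lengths do not build up across levels.

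Write $Q_i(x)=\pi_{i+1}(x)P_i(x)$, where $P_i(x)$ is the product of the
probabilities of $Q_i$ at the chance nodes. For every leaf $x$,
\begin{equation}\label{eq:identity}
\lambda g(x)-\ln Z_i=\ln\frac{\pi_{i+1}(x)}{\pi_i(x)}+\ln\frac{P_i(x)}{P(x)}
+\ln\frac{\mu_i(x)}{Q_i(x)} ,
\end{equation}
and the last term is at most $\eta H=\lambda\delta/4$ in absolute value.

First take the expectation of \eqref{eq:identity} under $Q_i$. The first term on
the right becomes a weighted sum of relative entropies, so it is non-negative.
The second becomes $\kappa(Q_i)$. So
$\lambda\E_{Q_i}[g]-\kappa(Q_i)\ge\ln Z_i-\lambda\delta/4\ge z_i-\lambda\delta/2$,
which is \eqref{eq:ach}.

Next take the expectation under $Q^*$. At each chance node $h$, non-negativity
of relative entropy gives
\[
\sum_rQ^*(r|h)\ln\frac{Q_i(r|h)}{P(r|h)}\le\KL\big(Q^*(\cdot|h)\,\|\,P(\cdot|h)\big),
\]
so the second term has expectation at most $\kappa(Q^*)$. Summed over $i$, the
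first terms telescope to $\ln(\pi_K(x)/\pi_0(x))\le\ell(x)$. Therefore
\[
\frac1K\sum_{i<K}\ln Z_i\ \ge\ \lambda\E_{Q^*}[g]-\kappa(Q^*)
-\frac{\E_{Q^*}[\ell]}K-\frac{\lambda\delta}4 .
\]
The left side is at most $\lambda v+3\lambda\delta/4$, which gives
\eqref{eq:comp}.
\end{proof}

\paragraph{Following a tilted distribution.}
To turn $Q$ into a strategy, we keep a \emph{virtual} position $h$ in the tree.
At a decision node we act according to $Q(\cdot|h)$. At a chance node we observe
the real outcome, and use the maximal coupling to turn it into a virtual outcome
with law $Q(\cdot|h)$. We move along the virtual outcome. In all our games the
real outcome is independent of the past and has law $P(\cdot|h)$. So the
coupling applies, and the virtual leaf has law $Q$. We call this strategy
\emph{following $Q$}.

\subsection{Stochastic Satisfiability}

In stochastic MAX-3SAT, the variables of a 3CNF formula with $m$ non-empty
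clauses are set in a given order, some by the player and the others by fair
coins. The player maximizes the expected number $g$ of satisfied clauses. Let
$\OPT$ be the optimum, so $\OPT\ge m/2$.

\begin{proof}[Proof of Theorem~\ref{thm:apps}(i)]
Discard variables that do not occur, and let $\pi_0$ be uniform. Then
$\ell\le3m$. If the $t$-th random variable occurs in $c_t\le k$ clauses, then
$\sum_tc_t^2\le3km$. Apply Lemma~\ref{lem:core} and follow $Q$. The real and
virtual assignments agree on the player's variables, and a disagreement on the
$t$-th random variable costs at most $c_t$. By \eqref{eq:pinsker} and
\eqref{eq:ach}, the real value is at least
\[
\E_Q[g]-\kappa(Q)/\lambda-3\lambda km/8\ \ge\ v-3\lambda km/8=:v' .
\]
Let $Q^*$ come from an optimal policy, so that $\kappa(Q^*)=0$. By
\eqref{eq:comp},
\[
v'\ge\OPT-\frac{3m}{\lambda K}-\delta-\frac{3\lambda km}8 .
\]
With $\lambda=\eps/(3k)$, $K=\lceil72k/\eps^2\rceil$ and $\delta=\eps m/8$, each
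of the three losses is at most $\eps m/8$. So $v'\ge(1-\eps)\OPT$.
\end{proof}

\subsection{Online Bayesian Matching}

Here the offline vertices are known in advance. At each time an online vertex
draws a neighborhood, possibly empty, from its own explicitly listed
distribution, independently of the past. It may then be matched irrevocably to a
free neighbor. There are at most $n$ vertices on each side, and $\OPT$ is the
expected size of the matching under the best online policy.

\begin{proof}[Proof of Theorem~\ref{thm:apps}(ii)]
Assume $\eps<1$, and let $s\ge\OPT$ be the expected number of non-empty
neighborhoods. The greedy policy gets at least $1-e^{-s}\ge s(1-s/2)$. If
$s\le\eps$, we output this policy and the estimate $(1-\eps)s$. Otherwise
$\OPT\ge1-e^{-\eps}\ge\eps/2$.

In the game, each arrival is a chance node followed by a decision node. The
reference $\pi_0$ picks each free neighbor with probability
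$\alpha:=\eps/(2n^2)$, and otherwise leaves the vertex unmatched. A leaf with
$m$ matched edges has length at most $m\ln(1/\alpha)+\eps$. Give it the payoff
$g:=(1-\eps/2)m$, and apply Lemma~\ref{lem:core} with $\lambda=\eps$.

Follow $Q$, making a virtual match in reality only if the virtual neighborhood
equals the real one. The real matching is then a subset of the virtual one.
Apply \eqref{eq:marton} at each chance node, to the function that gives the
probability of a match under each virtual neighborhood. It shows that the
expected number of lost edges is at most $\kappa(Q)/\eps+\frac\eps2\E_Q[m]$. So
the real value is at least $\E_Q[g]-\kappa(Q)/\eps\ge v$. Comparing with an
optimal policy in \eqref{eq:comp},
\[
v\ \ge\ \Big(1-\frac\eps2-\frac{\ln(1/\alpha)+2}{\eps K}\Big)\OPT-\delta .
\]
For $K\ge4(\ln(1/\alpha)+2)/\eps^2$ and $\delta=\eps^2/8$, this is at least
$(1-\eps)\OPT$.
\end{proof}

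\section{Monotone Submodular Functions}

We now prove Theorem~\ref{thm:scheme}. We set up one game for each range of
marginal values, and solve these games from the last to the first. We then show
that the resulting number is achieved by a strategy, and that it is close to
$\OPT:=\adap(G)$.

We may assume that $k:=1/\eps$ and $1/p$ are integers. Delete the elements that
cannot be probed, and scale so that $\max_ef(\{e\})=1$. (If the maximum is zero,
there is nothing to do.) Then $\OPT\ge p$. Set
\[
\beta:=\eps p,\qquad\omega:=\beta/n,\qquad J:=1+\lceil\log_2(1/\omega)\rceil,\qquad
\Lambda:=\lceil\log_2(2n/\omega+2)\rceil,
\]
\[
\rho:=2J^2\Lambda/\beta^2,\qquad K:=\rho^{k+1},\qquad\delta:=\beta/J .
\]

\subsection{The Strategy}

\paragraph{Bands.}
A \emph{weight} is a multiple of $\omega$ in $(0,1]$. Every weight lies in one
of the intervals $(\rho^{-c-1},\rho^{-c}]$ with $c\ge0$ and $\rho^{-c}\ge\omega$,
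and there are at most $J$ such intervals. Given a \emph{shift}
$s\in\{0,\dots,k-1\}$, delete the intervals with $c\equiv s\pmod k$, and merge
each run of consecutive remaining intervals into a \emph{band}. List the bands
in decreasing order as $(l_j,u_j]$ for $j=1,\dots,d$, where $d\le J$. Then
\begin{equation}\label{eq:bands}
u_j\le\rho^kl_j\qquad\text{and}\qquad u_{j+1}=l_j/\rho .
\end{equation}

\paragraph{Phases.}
There is one phase for each band. In phase $j$ the player repeatedly either ends
the phase, or chooses a new element $e$ that keeps the probed set feasible,
together with a weight $w_e$ in band $j$. A chance node then gives the status of
$e$. The reference distribution at a decision node is uniform over its at most
$n/\omega+1$ options. After the last phase, let $S$ be the probed set and $A$
its active part. Call the weights \emph{honest} if $w(B)\le f(B)$ for all
$B\subseteq A$. The final payoff is
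\[
g:=w(A)\cdot\mathbf 1(\text{the weights are honest})-\beta\,w(S).
\]
It is computable with an NP oracle, and $|g|\le n$.

Let $y_j$ denote the transcript of phase $j$, and put $v_{d+1}:=g$. For
$j=d,\dots,1$ and each history $y_{<j}$, apply Lemma~\ref{lem:core} to phase $j$
with payoff $v_{j+1}(y_{<j},\cdot)$ and parameters $\lambda_j:=\beta/u_j$,
$\delta$ and $K$. This defines a number $v_j(y_{<j})$ and a distribution of
$y_j$. Our strategy follows these distributions phase by phase, using the
virtual history $y_{<j}$. We use the shift with the largest $v_1$.

We have $\beta\le\lambda_j\le n$ and $|v_j|\le n+1$. So the computation has
$O(JK)=(\frac{\log n}{\eps p})^{O(1/\eps)}$ levels, each taking time polynomial
in $K$ and the input size.

\begin{lemma}\label{lem:achieve}
The strategy has value at least $v_1$.
\end{lemma}

\begin{proof}
Let $\kappa_j$ be the expected tilt of the distribution used in phase $j$.
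Applying \eqref{eq:ach} in each phase shows that the virtual transcript
satisfies $\E[g]-\sum_j\kappa_j/\lambda_j\ge v_1$.

Let $A$ be the virtual active set, and let $L\subseteq S$ be the set of elements
whose real and virtual statuses differ. All elements of $A\setminus L$ are
really active. If the weights are honest, the real value is at least
$f(A\setminus L)\ge w(A)-w(L)$. So in all cases it is at least
$g+\beta w(S)-w(L)$. A weight in band $j$ satisfies
$\lambda_jw_e^2/8\le\beta w_e$. Summing \eqref{eq:pinsker} over the chance nodes
thus gives $\E[w(L)]\le\sum_j\kappa_j/\lambda_j+\beta\,\E[w(S)]$, and the lemma
follows.
\end{proof}

\subsection{Reordering the Optimal Tree}

\begin{lemma}\label{lem:reorder}
For some shift, $v_1\ge(1-6\eps)\OPT$.
\end{lemma}

\begin{proof}
Run an optimal decision tree $\T^*$. When it is about to probe $e$, let $w_e$ be
the marginal of $e$ with respect to the active elements found so far, rounded
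down to a multiple of $\omega$. Let $S^*$ and $A^*$ be the final probed and
active sets. By submodularity, $w(B)\le f(B)$ for all $B\subseteq A^*$. The
unrounded marginals of $A^*$ add up to $f(A^*)$, and $w_e$ is fixed before the
status of $e$ is seen. Hence
\begin{equation}\label{eq:weights}
\E[w(A^*)]\ge\OPT-n\omega\ge(1-\eps)\OPT,\qquad
\E[w(S^*)]\le\E[w(A^*)]/p\le\OPT/p .
\end{equation}
Choose a shift whose deleted intervals carry at most an $\eps$ fraction of
$\E[w(A^*)]$. Let $Y_j$ list the triples (element, weight, status) of the probes
whose weight is in band $j$, in the order in which $\T^*$ makes them. The
constraint is downward-closed, so $Y=(Y_1,\dots,Y_d)$ is a legal transcript of
the phases. Its weights are honest, and \eqref{eq:weights} gives
\begin{equation}\label{eq:payoff}
\E[g(Y)]\ge(1-\eps)^2\OPT-\beta\,\OPT/p\ge(1-3\eps)\OPT .
\end{equation}

By \eqref{eq:weights} and $\OPT\ge p$, the expected number of decisions in phase
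$j$, counting the decision to stop, is at most $2\OPT/(pl_j)$. There are at most
$e^\Lambda$ possibilities for a decision together with its outcome. This bounds
both the expected length and the entropy of $Y_j$:
\begin{equation}\label{eq:entropy}
\max\big\{\E[\ell(Y_j)],\ \mathrm H(Y_j)\big\}\le\frac{2\Lambda\,\OPT}{p\,l_j}.
\end{equation}

The law of $Y_j$ given $Y_{<j}$ need not come from a strategy, because $Y_{<j}$
may contain probes that $\T^*$ made in response to outcomes in $Y_j$. Let
$\kappa^*_j$ be the expected tilt of this law.

\begin{claim}\label{clm:info}
$\kappa^*_j\le\mathrm H(Y_{<j})$.
\end{claim}

\begin{proof}
Let $r_t$ be the $t$-th status in $Y_j$. Let $h_t$ be the part of $Y_j$ before
it, which ends with the choice of an element $e$ and its weight. (After the end
of $Y_j$, pad with blanks.) The event that $h_t$ takes a given value ending with
$e$ is decided before $\T^*$ sees the status of $e$. So, given $h_t$ alone,
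$r_t$ is ``active'' with probability exactly $p_e$. The tilt compares the law of
$r_t$ given $(h_t,Y_{<j})$ with this law. Thus $\kappa^*_j$ is a sum of
conditional mutual informations, and by the chain rule
\[
\kappa_j^*=\sum_t\mathrm I(r_t;Y_{<j}\mid h_t)\le\mathrm I(Y_j;Y_{<j})
\le\mathrm H(Y_{<j}).\qedhere
\]
\end{proof}

So $\kappa_1^*=0$, and \eqref{eq:entropy} gives
$\kappa^*_j\le2J\Lambda\OPT/(pl_{j-1})$ for $j\ge2$. The gaps between the bands
make these tilts cheap. Using $1/\lambda_j=u_j/\beta$ and \eqref{eq:bands},
\[
\sum_j\frac{\kappa_j^*}{\lambda_j}\le\frac{2J^2\Lambda\,\OPT}{p\beta\rho}=\eps\,\OPT,
\qquad
\sum_j\frac{\E[\ell(Y_j)]}{\lambda_jK}\le\frac{2J\Lambda\rho^k\,\OPT}{p\beta K}\le\eps\,\OPT .
\]
Finally, apply \eqref{eq:comp} in each phase $j$, with $Q^*$ equal to the law of
$Y_j$ given $Y_{<j}$. Taking expectations and adding over $j$,
\[
v_1\ \ge\ \E[g(Y)]-\sum_j\frac{\kappa^*_j}{\lambda_j}
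-\sum_j\frac{\E[\ell(Y_j)]}{\lambda_jK}-J\delta\ \ge\ (1-6\eps)\OPT ,
\]
where we used \eqref{eq:payoff} and $J\delta=\eps p\le\eps\OPT$.
\end{proof}

Lemmas~\ref{lem:achieve} and~\ref{lem:reorder} show that both $v_1$ and the
value of the strategy lie between $(1-6\eps)\OPT$ and $\OPT$. Rescaling $\eps$
proves Theorem~\ref{thm:scheme}.

\section{Conclusions}

Under general probing constraints, the adaptivity gap is exactly the ratio at
which approximation leaves the polynomial hierarchy and becomes PSPACE-hard. For
monotone submodular functions this hardness needs either a forced order or small
probabilities. Without them, polylogarithmically many alternations give a nearly
optimal strategy.

Several questions remain. Our hard instances use constraints described by
circuits, and we have not located the threshold for specific families such as
orienteering. We do not know whether the number of alternations in
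Theorem~\ref{thm:scheme} or Theorem~\ref{thm:apps}(ii) can be made independent
of $n$. Finally, does a single level of the hierarchy suffice in
Theorem~\ref{thm:apps}(i) for all $\eps$?

\end{document}
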